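\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lbow}{\mathcal{L}_{\mathrm{bow}}}
\newcommand{\Luni}{\mathcal{L}_{\mathrm{uni}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\CE}{CE}

\title{Stable Minima of a Normalized Selective Recurrent Layer\\
Fail to Length Generalize at Large Learning Rates}
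\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent models often break down on sequences longer than their training sequences. Kamber and Parhi observed that large learning rates aggravate this failure in linear recurrent networks, and they proposed to explain it through the dynamical stability of minima. We prove such an explanation for a selective layer that is contractive by construction. The model is one diagonal recurrence of width $d$ with token-dependent complex gates $a$, an input gain tied to $\sqrt{1-|a|^2}$, and a linear readout. It is trained on the population cross-entropy of a stationary source whose tokens are noisy observations of an arbitrary latent process. The vocabulary and the training horizon are fixed. We show that every parameter that is linearly stable at a large learning rate $\eta$, and whose training loss beats all bag-of-words predictors by a fixed margin, has long-run perplexity at least $\exp(c\eta/\sqrt d)$. For wide layers whose global minima have such a margin, the bound is tight. Gradient descent has attracting global minima for all $\eta$ up to order $d$. When $\eta\ll\sqrt d$, some of them keep nearly the same loss at every length beyond the horizon. When $\sqrt d\le\eta\lesssim d$, the best long-run perplexity of a stable global minimum is $\exp(\Theta(\eta/\sqrt d))$. The main tool is a log-determinant inequality, which shows that a slowly forgetting state must echo its old inputs. We also prove a width-free lower bound for positive real gates, and the same threshold for a time-invariant layer that predicts a stable Gaussian linear system.
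\end{abstract}
\textbf{Keywords:} recurrent models, selective state-space models, next-token prediction, length generalization, dynamical stability, loss-landscape geometry

\section{Introduction}

A recurrent model spends the same amount of computation on every token, so in principle it can be trained on short sequences and deployed on long ones. In practice, the perplexity of models such as Mamba \citep{gu2023} can grow by orders of magnitude past the training horizon \citep{chen2024,ruiz2025}. A model with a large state has many global minima that agree on short sequences. What happens on long sequences depends on which of them the optimizer selects.

\citet{kamber2026} found experimentally that the learning rate takes part in this selection. In their dense linear recurrent neural networks (RNNs), gradient descent (GD) at the edge of stability reaches minima that extrapolate poorly, and the damage increases with the learning rate. Since large steps rule out sharp minima, they hypothesized that flatness is tied to a large spectral radius, and they left this open. Their findings raise a second question. The worst failures in their experiments are exponential divergences, while the gated architectures that motivate them are contractive and cannot diverge. Can a large learning rate destroy length generalization in a contractive model, and is the failure unavoidable?

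We answer both parts affirmatively for a single selective layer with normalized inputs. The cause is the normalization. Scaling the input of a mode with gate $a$ by $\sqrt{1-|a|^2}$ controls the size of its state \citep{orvieto2023,de2024,zucchet2024}, and it also removes curvature as $|a|\to1$. At learning rate $\eta$, stability therefore forces the layer to compute with modes that remember for at least about $\eta^2$ steps. With $d$ such modes, old tokens can be hidden by destructive interference for about $d$ steps, which is enough to fit a short horizon. We prove that they cannot be hidden in the long run. They return as echoes, whose total size in the logits is at least of order $\eta/\sqrt d$.

Sections~\ref{sec:within} and~\ref{sec:beyond} contain the main results. Section~\ref{sec:discussion} treats related models and the limits of the analysis. The longer proofs are in the appendices.

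\subsection{Contributions}

We allow any input gain $(1-|a|^2)^\kappa$ with $\kappa>0$. The vocabulary and the horizon are fixed, and tokens come from a stationary noisy source (Definition~\ref{def:noisy}).

\begin{itemize}
\item Every parameter that is stable at a large learning rate $\eta$ and beats bag-of-words predictors by a fixed margin has long-run cross-entropy at least $c(\eta^{1/\kappa}/d)^{1/2}$. This holds at every width, without any assumption on the initialization. A finite-length version of the bound locates the onset of the failure (Theorem~\ref{thm:lower}).

\item A sufficiently wide layer has attracting global minima at all learning rates up to order $d$, and suitable ones match this bound (Theorems~\ref{thm:minima} and~\ref{thm:upper}). If the global minima beat bag-of-words predictors and $\kappa<1$, then $\eta\asymp d^\kappa$ is the threshold for length generalization. For $d^\kappa\ll\eta\lesssim d$, GD can reach the optimal training loss, but almost every run that converges to a global minimum fails beyond the horizon (Corollary~\ref{cor:threshold}).

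\item For wide layers whose global minima beat bag-of-words predictors, the least sharpness of a global minimum with spectral radius $r$ near $1$ is of order $(1-r^2)^\kappa$, up to an additive $O(1/d)$. This is a quantitative counterpart, for our layer, of Hypothesis~1 of \citet{kamber2026} (Proposition~\ref{prop:radius}).

\item For positive real gates and $\kappa\le1$, width gives no protection. At large $\eta$, a stable parameter that beats the unigram predictor by a fixed margin has loss at least $c\sqrt k$ at every position $k\le c\eta^{1/\kappa}$ (Theorem~\ref{thm:real}).

\item For stable Gaussian linear systems and the squared loss, the time-invariant version of the layer has the same threshold $\eta\asymp d^\kappa$ (Theorem~\ref{thm:lds}).
\end{itemize}

\subsection{Related Work}

\paragraph{Length Generalization in Recurrent Models.}
The closest work is that of \citet{kamber2026}, who compute the sharpness of every global minimum of a wide dense linear RNN. Their link between the learning rate and extrapolation is empirical. For small steps, \citet{cohenkarlik2023} prove that a balanced gradient flow on a symmetric linear RNN extrapolates a balanced teacher of low order if it reaches zero loss, and \citet{emami2021} find a bias toward short memory in the kernel regime. \citet{chen2024} attribute the failure of Mamba-2 to interference from tokens that were not forgotten. They find experimentally that the training length needed to learn forgetting is linear in the state size. \citet{tong2026} analyze how the decay of a particular retrieval solution affects its behavior on long contexts. We are not aware of an earlier result that derives such interference from the learning rate, for all stable minima of a selective layer.

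\paragraph{Dynamical Stability.}
The use of linear stability to restrict the minima that GD can select goes back at least to \citet{wu2018}, and \citet{cohen2021} observed that training tends to saturate the restriction. For shallow ReLU networks, stability implies smoothness \citep{mulayoff2021} and generalization in one dimension \citep{qiao2024}. In high dimension it permits poorly generalizing solutions \citep{liang2025}. In our setting, above the threshold, every stable global minimum is poor on long sequences, although good global minima exist.

\paragraph{Techniques.}
Lemma~\ref{lem:echo} adapts the log-determinant potential of linear bandit theory \citep{abbasi2011} to a state that contracts between updates. Our construction builds on the representation of finite impulse responses by roots of unity, which \citet{ranmilo2024} use for time-invariant complex models. The restriction that commuting gates place on a selective layer is studied by \citet{cirone2024}.

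\section{Notation, Problem Setup, and Preliminaries}

We write $[m]:=\{1,\dots,m\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean and Frobenius norms, $\mb A^{\mathsf H}$ for the conjugate transpose, and $H$ for Shannon entropy. A \emph{word} is a finite sequence of tokens in $[m]$. Its vector of token counts is $\mb n(w)$, and $|\mb n|$ is the sum of the counts. For logits $\mb z\in\R^m$, let $\CE(\mb z,y):=-\log\operatorname{softmax}(\mb z)_y$. A complex parameter counts as two real parameters. The positive constants $c$ and $C$ may change from line to line. They never depend on the width, the learning rates, or the test length.

\subsection{Problem Setup}

Fix a vocabulary size $m\ge2$, a horizon $T\ge2$, and an exponent $\kappa>0$. The tokens $Y_0,Y_1,\ldots\in[m]$ form a stationary process with the following property, which is a discrete analogue of nondegenerate measurement noise.

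\begin{definition}\label{def:noisy}
The source is \emph{$\varepsilon$-noisy}, for $\varepsilon>0$, if there is a latent random element $X$ such that the tokens are conditionally independent given $X$, and $\Pr(Y_k=y\mid X)\ge\varepsilon$ for all $k$ and $y$.
\end{definition}

The element $X$ can be an entire process with arbitrarily long memory. Every finite hidden Markov model with positive emission probabilities is noisy. So is every Markov chain with a positive transition matrix $\mb Q$. Indeed, for small $t>0$, both $\mb U=(1-t)\mb I+\frac tm\mb 1\mb 1^\top$ and $\mb U^{-1}\mb Q$ are positive stochastic matrices, and we can take $X$ to be the sequence of intermediate states in this two-step factorization of $\mb Q$.

The layer has parameters $\bth=(\boldsymbol\nu,\boldsymbol\varphi,\W_2,\W_3)$, with $\boldsymbol\nu,\boldsymbol\varphi\in\R^{d\times m}$, $\W_2\in\CC^{d\times m}$, and $\W_3\in\CC^{m\times d}$. A token $y$ determines the gate, the gain, and the input of mode $i$:
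\[
a_i(y):=\exp(-e^{\nu_{iy}}+\mathrm i\varphi_{iy}),\qquad
\gamma_i(y):=(1-|a_i(y)|^2)^\kappa,\qquad
u_i(y):=\gamma_i(y)(\W_2)_{iy}.
\]
With $\W_1(y):=\operatorname{diag}(a_1(y),\dots,a_d(y))$ and $\mb h_0=\mb0$, the states and logits are
\begin{equation}\label{eq:layer}
\mb h_{k+1}=\W_1(Y_k)\mb h_k+\mb u(Y_k),\qquad \mb z_k=\re(\W_3\mb h_k).
\end{equation}
We write $\mb h(w)$ and $\mb z(w)$ for their values after reading a word $w$. The exponential parameterization is that of \citet{orvieto2023}. For $\kappa=1/2$, the recurrence is modeled on the complex version of the gated unit of \citet{de2024}, without its input gate.

The loss at position $k$, its running average, and the training loss are
\[
\ell_k(\bth):=\E\CE(\mb z_k,Y_k),\qquad
\bar\ell_L(\bth):=\frac1L\sum_{k=1}^L\ell_k(\bth),\qquad
\Loss(\bth):=\bar\ell_T(\bth).
\]
The influence of old tokens decays geometrically and the source is stationary, so $\ell_\infty:=\lim_k\ell_k$ exists. We set $\bar\ell_\infty:=\ell_\infty$ and call $\exp(\ell_\infty)$ the \emph{long-run perplexity}. The set of global minima of $\Loss$ is $\Omega$.

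A \emph{bag-of-words predictor} sees only the token counts of its context. The best training losses of such a predictor and of a predictor that ignores the tokens are, respectively,
\[
\Lbow:=\frac1T\sum_{k=1}^TH\big(Y_k\mid\mb n(Y_0\cdots Y_{k-1})\big)
\quad\text{and}\quad
\Luni:=H(Y_0).
\]
Both are at most $\log m$.

\subsection{Preliminaries}

We use a learning rate $\eta>0$ for $(\W_2,\W_3)$ and a learning rate $\eta_g>0$ for the gate parameters. Thus GD is the iteration $\bth\mapsto\bth-\mb P\nabla\Loss(\bth)$, where $\mb P$ is the diagonal matrix of learning rates. Ordinary GD is the case $\eta_g=\eta$.

\begin{definition}
A parameter $\bth$, not necessarily a critical point, is \emph{(linearly) stable} if
\[
S(\bth):=\lambda_{\max}\big(\mb P^{1/2}\nabla^2\Loss(\bth)\mb P^{1/2}\big)\le2 .
\]
A global minimum is \emph{attracting} if every neighborhood $U$ of it contains a smaller neighborhood from which GD converges linearly to a global minimum in $U$.
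\end{definition}

For ordinary GD, stability is the usual condition $\lambda_{\max}(\nabla^2\Loss)\le2/\eta$. The next lemma is of a known type \citep{lee2016,ahn2022}. Appendix~\ref{app:prelim} proves it for our model at all learning rates.

\begin{lemma}\label{lem:avoid}
Fix $\eta,\eta_g>0$. For Lebesgue-almost every initialization, if GD converges, then its limit is stable.
\end{lemma}

\section{Within the Training Horizon}\label{sec:within}

We first describe the global minima and show that large learning rates do not rule them out. Because the gates commute, unrolling \eqref{eq:layer} gives
\begin{equation}\label{eq:table}
\mb z(y_0\cdots y_{k-1})=\sum_{s=0}^{k-1}\mb F\big(y_s,\mb n(y_{s+1}\cdots y_{k-1})\big),
\end{equation}
where $\mb F(y,\mb n)=\re\big(\W_3\prod_x\W_1(x)^{n_x}\mb u(y)\big)$. The table $\mb F$ plays the role of the Markov parameters of a linear RNN. Let $\mathcal V$ be the finite-dimensional space of all maps of the form \eqref{eq:table} on words of length $1$ to $T$, with an arbitrary table $\mb F$. Let $\mathcal V_0$ be the subspace on which the logits of each word sum to zero. Centering the logits maps $\mathcal V$ onto $\mathcal V_0$ and does not change any prediction.

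Every word of length $T+1$ has positive probability. Hence the training loss, as a function on $\mathcal V_0$, is coercive and has a positive definite Hessian. It has a unique minimizer $\mb z^*$, for which we fix a table $\mb F^*$. Let $\Loss^*$ be the minimum value, and let $\ell^*$ be the loss of $\mb z^*$ at position $T$. Applying $\mb z^*$ to the last $T$ tokens gives loss $\ell^*$ at every position $k\ge T$, so $\ell^*$ is the natural benchmark for length generalization.

\begin{theorem}\label{thm:minima}
There is a constant $C_0$, depending on the source, $T$, and $\kappa$, with the following property. If $d\ge mT^{m+2}$, then $\min\Loss=\Loss^*$, and all global minima have the centered logits $\mb z^*$ within the horizon. For every $r\in[2^{-1/2},1)$ there are global minima $\bth_{r,\psi}$, indexed by $\psi\in[0,2\pi]$, whose gates all have modulus $r$ and which satisfy
\begin{equation}\label{eq:flat}
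S(\bth_{r,\psi})\le C_0\Big(\eta(1-r^2)^\kappa+\frac{\eta_g}{d}\Big).
\end{equation}
They are attracting whenever the right-hand side is at most $1$.
\end{theorem}

The proof, in Appendix~\ref{app:minima}, encodes count vectors as integers and applies a discrete Fourier transform. The angle $\psi$ rotates the frequencies without changing the logits within the horizon.

\begin{remark}\label{rem:order}
We will often assume $\Loss^*<\Lbow$, which says that token order helps the layer. This holds for every positive Markov chain that is not i.i.d. Its Bayes predictor lies in $\mathcal V$, with $\mb F(y,\mb n)=\mb 0$ for $\mb n\ne\mb0$, and distinguishes $yy'$ from $y'y$ for some $y,y'$. It also holds whenever $Y_T$ and $Y_0$ are dependent given $\mb n(Y_0\cdots Y_{T-1})$. Indeed, $\mathcal V$ contains all functions of the counts by telescoping, and the entries of $\mb F$ with $|\mb n|=T-1$ add an arbitrary function of $Y_0$ and the counts at position $T$.
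\end{remark}

\section{Beyond the Training Horizon}\label{sec:beyond}

Our main result applies to every stable parameter that profits from token order.

\begin{theorem}\label{thm:lower}
For every $\xi>0$ there are constants $c,\eta_0>0$, depending only on $m,T,\varepsilon,\kappa,\xi$, such that the following holds for all $d\ge1$, $\eta\ge\eta_0$, and $\eta_g>0$. If $\bth$ is stable and $\Loss(\bth)\le\Lbow-\xi$, then for every $L\ge T$,
\begin{equation}\label{eq:main}
\bar\ell_L(\bth)\ge\frac{c}{\sqrt d}\,
\min\Big\{\eta^{1/\kappa},\ \frac{L}{\log(2+dL\|\W_3\|_F^2)}\Big\}^{1/2}.
\end{equation}
In particular, $\ell_\infty(\bth)\ge c\,(\eta^{1/\kappa}/d)^{1/2}$.
\end{theorem}

If $\eta\gg d^\kappa$, the layer is eventually far worse than uniform guessing. The lower bound becomes large at lengths of order $d$, grows like $\sqrt{L/d}$, and saturates at lengths of order $\eta^{1/\kappa}$, all up to the logarithm. Since $\bth$ need not be a critical point, the theorem also covers iterates that hover at the edge of stability: if $S(\bth)\le4$, apply it with both learning rates halved.

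The proof is in Appendix~\ref{app:lower} and rests on two lemmas. The first turns flatness into a bound on the \emph{forgetting rates}
\[
\delta_i:=\max_y\big(1-|a_i(y)|^2\big).
\]

\begin{lemma}\label{lem:budget}
Let $\bth$ be stable with $\Loss(\bth)\le\log m$, and put $K:=4Tm^{T/\varepsilon^2}/\varepsilon$. If $\mb q^\top$ is the difference of two distinct rows of $\W_3$, then
\[
\sum_i\delta_i^{2\kappa}|q_i|^2\le\frac{mK}\eta
\qquad\text{and}\qquad
\|\mb u(y)\|^2\le\frac K\eta\quad\text{for all }y.
\]
\end{lemma}

\begin{proof}
Let the two rows be $o$ and $o'$. Let $p_0$ be the smallest probability that the layer assigns to any token after a context of length one. Then $\varepsilon^2\log(1/p_0)\le\ell_1\le T\log m$, so $p_0\ge m^{-T/\varepsilon^2}$.

Perturb either $\W_2$ alone or $\W_3$ alone in a unit direction. The logits change linearly, with derivative $\dot{\mb z}$. The second derivative of $\CE$ is the variance of the entries of $\dot{\mb z}$ under the predicted distribution. Keeping only the context $y$ at position $1$, stability gives
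\[
\frac2\eta\ge\frac\varepsilon T\cdot\frac{p_0}2\big(\dot z_o(y)-\dot z_{o'}(y)\big)^2 .
\]
So the gradient of $z_o(y)-z_{o'}(y)=\re\sum_iq_i\gamma_i(y)(\W_2)_{iy}$ with respect to either matrix has squared norm at most $K/\eta$. For $\W_2$ this reads $\sum_i\gamma_i(y)^2|q_i|^2\le K/\eta$, and summing over $y$ gives the first claim. Row $o$ of $\W_3$ gives the second.
\end{proof}

Only the Hessian blocks of $\W_2$ and $\W_3$ were used. Theorem~\ref{thm:lower} therefore holds however the gates are computed from the current token, provided that this computation does not involve $\W_2$ or $\W_3$.

The second lemma says that a response carried by slowly forgetting modes must come back, however the phases of the gates vary in time.

\begin{lemma}[Echo inequality]\label{lem:echo}
Let $\mb q,\mb v\in\CC^d$ satisfy $\mu:=|\re\mb q^\top\mb v|>0$. Let $\mb D_1,\dots,\mb D_n$ be diagonal matrices with entries of modulus at most $1$. Suppose that $I\subseteq[d]$ and $\alpha\ge0$ satisfy
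\[
|(\mb D_j)_{ii}|^2\ge e^{-\alpha}\quad(i\in I,\ j\in[n]),\qquad
\sum_{i\notin I}|q_iv_i|\le\frac\mu4 .
\]
For $J\subseteq[n]$, define
\[
e_j:=\sum_{s\in J,\ s\le j}\big(\re\mb q^\top\mb D_j\cdots\mb D_{s+1}\mb v\big)^2,\qquad
\Lambda:=\log\Big(1+\frac{dn\max_i|q_iv_i|^2}{\mu^2}\Big).
\]
Then at least half of the indices $j\in J$ satisfy
\[
e_j\ge\frac{\mu^2|J|}{32\,d\,(n\alpha+\Lambda)} .
\]
\end{lemma}

Appendix~\ref{app:echo} contains the proof. Each input with a small echo must enlarge the volume of the ellipsoid of reachable states, and slow forgetting cannot remove this volume fast enough.

The layer is not linear in its tokens, so one more idea is needed to apply the lemma. Swapping two adjacent tokens leaves the product of their gates unchanged. If we reveal everything except the orders of some disjoint adjacent pairs, the logits become \emph{affine} functions of independent bits. The quantities $e_j$ are the sums of the squared coefficients of these functions.

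The minima of Theorem~\ref{thm:minima} show that the resulting bound has the right order.

\begin{theorem}\label{thm:upper}
Let $d\ge mT^{m+2}$, $\eta\ge1$, and $\eta_g\le d/(2C_0)$. There is an $r$ for which all the minima $\bth_{r,\psi}$ are stable and attracting, and the following bounds hold with constants that depend on the source, $T$, and $\kappa$.
\begin{enumerate}
\item[(i)] For every $\psi$ and every $k\ge T$,
\[
|\ell_k(\bth_{r,\psi})-\ell^*|\le\frac{C}{\exp(cd/\eta^{1/\kappa})-1}.
\]
\item[(ii)] For every $L$ with $T\le L\le\infty$, some $\psi$ satisfies
\[
\bar\ell_L(\bth_{r,\psi})\le C+\frac C{\sqrt d}\min\{\eta^{1/\kappa},L\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minima}. Together, the two bounds determine the critical learning rate.

\begin{corollary}\label{cor:threshold}
Assume $\Loss^*<\Lbow$. For all sufficiently large $d$ and all $\eta_g\le d/(2C_0)$, the following hold.
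\begin{enumerate}
\item[(i)] If $1\le\eta\le d^\kappa$, some attracting global minimum satisfies $|\ell_k-\ell^*|\le C\exp(-cd/\eta^{1/\kappa})$ for all $k\ge T$.
\item[(ii)] If $\eta\ge d^\kappa$, then
\[
c\sqrt{\frac{\eta^{1/\kappa}}d}\ \le\ \inf\{\ell_\infty(\bth):\bth\in\Omega\text{ is stable}\}\ \le\ C\sqrt{\frac{\eta^{1/\kappa}}d}.
\]
The set of initializations from which GD converges to a global minimum has nonempty interior. For almost every initialization in this set, the limit obeys the lower bound.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\xi=\Lbow-\Loss^*$, and take $d\ge mT^{m+2}$ so large that $d^\kappa\ge\eta_0$. Then combine Theorems~\ref{thm:minima}, \ref{thm:lower}, and~\ref{thm:upper} with Lemma~\ref{lem:avoid}.
\end{proof}

For ordinary GD with $\kappa=1/2$, the harmful range is $\sqrt d\ll\eta\lesssim d$. Inside the horizon, the minima reached in this range make exactly the same predictions as the good ones. For $\kappa\ge1$, the corollary gives a harmful range when the gates have the smaller learning rate.

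\section{Discussion}\label{sec:discussion}

\paragraph{Sharpness and Spectral Radius.}
Hypothesis~1 of \citet{kamber2026} concerns the least sharpness of a global minimum of a dense linear RNN whose controllable and observable modes have spectral radius $r$. It asserts that this function of $r$ is non-increasing and non-constant. For our layer, the corresponding function is
\[
s(r):=\inf\Big\{\lambda_{\max}(\nabla^2\Loss(\bth)):\ \bth\in\Omega,\ \max_{i,y}|a_i(y)|=r\Big\}.
\]

\begin{proposition}\label{prop:radius}
If $\Loss^*<\Lbow$, $d\ge mT^{m+2}$, and $2^{-1/2}\le r<1$, then
\[
c(1-r^2)^\kappa\le s(r)\le C\big((1-r^2)^\kappa+1/d\big).
\]
\end{proposition}

The proof is at the end of Appendix~\ref{app:lower}. Flatness thus forces the spectral radius up, as they anticipated, and Theorem~\ref{thm:lower} shows that the radius need not reach $1$ to cause a failure. We make no claim about the hypothesis for dense matrices.

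\paragraph{Positive Real Gates.}
The language models of \citet{de2024} use gates in $(0,1)$. Slow modes of this kind cannot cancel old tokens by rotation, and the width disappears from the bound.

\begin{theorem}\label{thm:real}
Freeze $\boldsymbol\varphi=\mb0$, and let $\kappa\le1$ and $\xi>0$. There are constants $c,C,\eta_0$, depending only on $m,T,\varepsilon,\kappa,\xi$, such that the following holds for every $d$ and every $\eta\ge\eta_0$. If $\bth$ is stable and $\Loss(\bth)\le\Luni-\xi$, then $\Loss(\bth)\ge\Lbow-C/\eta$, and
\[
\ell_k(\bth)\ge c\sqrt k\qquad\text{for all }k\le c\eta^{1/\kappa}.
\]
\end{theorem}

Appendix~\ref{app:real} gives the proof. With positive gates, a large learning rate prevents the layer from exploiting token order even within the horizon. If the layer gains a fixed amount from its context, its loss blows up beyond the horizon. We prove no convergence statement in this case.

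\paragraph{Linear Dynamical Systems.}
The same threshold appears for the data model and the loss of \citet{kamber2026}. Let $\mb y_k\in\R^m$ be the observations of a Gaussian linear system whose state matrix has spectral radius below $1$. The measurement noise is i.i.d., independent of the states, with covariance $\mb R\succ0$. Consider the layer with token-independent gates $a_i$ and gains $\gamma_i=(1-|a_i|^2)^\kappa$:
\[
\mb h_{k+1}=\W_1\mb h_k+\operatorname{diag}(\gamma_i)\W_2\mb y_k,\qquad
\hat{\mb y}_{k+1}=\re(\W_3\mb h_{k+1})=\sum_{t=0}^k\mb M_t\mb y_{k-t}.
\]
Put $\boldsymbol\Phi=[\mb M_0\cdots\mb M_{T-1}]$. Up to an additive constant, the empirical squared loss over the horizon is
\[
\Loss=\operatorname{tr}\big((\boldsymbol\Phi-\boldsymbol\Phi^*)\widehat{\boldsymbol\Sigma}(\boldsymbol\Phi-\boldsymbol\Phi^*)^\top\big),
\]
where $\widehat{\boldsymbol\Sigma}$ is the sample autocorrelation matrix of the zero-padded history and $\boldsymbol\Phi^*$ is the least-squares solution. Let $\mathcal E(\bth)$ be the limiting mean squared prediction error on a fresh trajectory. Let $\mathcal E^*$ be the same quantity for the finite filter $\boldsymbol\Phi^*$.

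\begin{theorem}\label{thm:lds}
Assume that $d\ge mT$, that $\lambda:=\lambda_{\min}(\widehat{\boldsymbol\Sigma})>0$, and that $\boldsymbol\Phi^*$ has an entry of absolute value $\mu>0$. If $\eta\ge2^{\kappa+2}/(\mu\lambda)$, every stable global minimum satisfies
\[
\mathcal E(\bth)\ge\frac{\lambda_{\min}(\mb R)\,\mu^2}{64\,d}\Big(\frac{\mu\lambda\eta}4\Big)^{1/\kappa}.
\]
If $\eta\ge1$ and $\eta_g\le cd$, some stable and attracting global minimum satisfies
\[
\mathcal E(\bth)\le\mathcal E^*+\frac C{\exp(cd/\eta^{1/\kappa})-1}.
\]
The constants depend on the system, the training sample, $T$, and $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:lds}. For $\eta\ge d^\kappa$, both bounds are of order $\eta^{1/\kappa}/d$.

\paragraph{Unexplored States.}
\citet{ruiz2025} attribute length-generalization failure to states that are never visited in training, while \citet{kamber2026} stress the optimizer. In our layer these accounts fit together. A large learning rate forces the use of modes whose memory far exceeds the horizon, so training sees only the beginning of their evolution.

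\paragraph{Scope.}
The results concern one layer with a linear readout and a gain that is tied to the gate. They do not cover a separately learned gain or input gate, normalization layers, or deep stacks. In particular, they are not theorems about full Mamba or Griffin networks. The bounds are sharp in $\eta$ and $d$, but our constants can be exponentially large or small in $T$ and $m$. Below the threshold we show that good attracting minima exist. We do not show that GD finds them from a prescribed initialization.

\section{Conclusion}

We proved that a large learning rate can force a contractive selective layer to fail on long sequences. For a wide layer with gain $\sqrt{1-|a|^2}$, trained on a noisy source where token order helps, learning rates up to order $d$ are compatible with optimal training loss. Only those up to order $\sqrt d$ admit stable global minima with bounded long-run perplexity. It remains open whether a comparable threshold exists in deep models, where one layer might cancel the echoes of another.

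\appendix

\section{Technical Preliminaries}\label{app:prelim}

We use two facts about the cross-entropy. Directly from its definition,
\begin{equation}\label{eq:lip}
|\CE(\mb z+\mb x,y)-\CE(\mb z,y)|\le\max_{o,o'}(x_o-x_{o'}).
\end{equation}
Moreover, $\CE(\mb z,o)\ge\max\{z_{o'}-z_o,0\}$. Given $X$ and the past, the next token takes each value with probability at least $\varepsilon$. Hence, for $o\ne o'$,
\begin{equation}\label{eq:gap}
\ell_k\ge\varepsilon\,\E|z_{k,o}-z_{k,o'}| .
\end{equation}

\begin{lemma}\label{lem:anti}
Let $U_1,\dots,U_n$ be independent bounded real random variables. Suppose that whenever $R_s\neq0$, the variable $U_s$ takes each of two values at distance $|R_s|$ with probability at least $p$. Then, for every $t\in\R$,
\[
\E\Big|t+\sum_sU_s\Big|\ge\frac p2\Big(\sum_sR_s^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Assume $e:=\sum_sR_s^2>0$. For $R_s\ne0$, generate $U_s$ by first drawing an indicator $\chi_s$ with mean $2p$. If $\chi_s=1$, choose between the two values with a fair sign. Otherwise sample from the remaining part of the law. Condition on everything except the fair signs. The sum is then a constant plus the symmetric variable $Z=\frac12\sum_s\pm\chi_sR_s$, so its mean absolute value is at least $\E|Z|$. From $\E Z^4\le3(\E Z^2)^2$ and H\"older's inequality,
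\[
\E|Z|\ge\frac1{2\sqrt3}\Big(\sum_s\chi_sR_s^2\Big)^{1/2}\ge\frac{\sum_s\chi_sR_s^2}{2\sqrt{3e}} .
\]
Averaging over the indicators gives $p\sqrt{e/3}\ge p\sqrt e/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
In the coordinates $\mb x=\mb P^{-1/2}\bth$, GD is the real-analytic map $\mathcal T(\mb x)=\mb x-\nabla_{\mb x}\Loss$. At $\W_2=\mb0$, $\W_3=\mb0$, the only nonzero Hessian block is the mixed block of $\W_2$ and $\W_3$. It tends to zero with the gains. So $\det D\mathcal T$ is not identically zero, and its zero set is null. Elsewhere $\mathcal T$ is a local diffeomorphism. Therefore preimages of null sets under $\mathcal T$ are null.

Let $\mb x^*$ be a fixed point that is not stable. The symmetric matrix $D\mathcal T(\mb x^*)$ has an eigenvalue below $-1$. Let $\Pi$ project onto its eigenvalues of modulus greater than $1$, and write the least such modulus as $1+4\beta$. Choose an open ball around $\mb x^*$ on which $D\mathcal T$ is within $\beta$ of $D\mathcal T(\mb x^*)$ in operator norm.

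Suppose that the difference $\mb e$ of two points of the ball satisfies $\|\Pi\mb e\|\ge\|(\mb I-\Pi)\mb e\|$. Then $\|\mb e\|\le2\|\Pi\mb e\|$, and the difference $\mb e'$ of their images satisfies
\[
\|\Pi\mb e'\|\ge(1+2\beta)\|\Pi\mb e\|\ge\|(\mb I-\Pi)\mb e'\|.
\]
By iteration, two distinct such points cannot both stay in the ball forever. The points that do stay therefore lie on a Lipschitz graph over $\ker\Pi$, which is a null set. Countably many of these balls cover all fixed points that are not stable. An orbit converging to such a point eventually enters one of the corresponding null sets, so its initialization lies in a null set.
\end{proof}

\section{Proofs of Theorems~\ref{thm:minima} and~\ref{thm:upper}}\label{app:minima}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
\emph{Construction.} Put $B:=T^{m+2}$ and $N:=\lfloor d/m\rfloor\ge B$. Define $\mb g\in\mathbb Z^m$ by $g_y:=T^{m+1}+T^y$, so that $B/T\le g_y\le B$. If $|\mb n|<T$, then $\mb g^\top\mb n<B$, and $\mb n$ can be read off from the base-$T$ digits of $\mb g^\top\mb n$. If $|\mb n|\ge T$, then $\mb g^\top\mb n\ge B$. We may thus define $\mb f_y\colon\{0,\dots,N-1\}\to\R^m$ by
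\[
\mb f_y(\mb g^\top\mb n):=r^{-|\mb n|}\mb F^*(y,\mb n)\quad\text{for }|\mb n|<T,
\]
and $\mb f_y:=\mb0$ at all other arguments. Since $r^2\ge1/2$, we have $\sum_t\|\mb f_y(t)\|\le C$.

Let $\gamma:=(1-r^2)^\kappa$ and $\zeta_j:=\exp(\mathrm i(2\pi j+\psi)/N)$. For each $i=(j,o)\in[N]\times[m]$, use one mode with
\[
a_i(y)=r\zeta_j^{g_y},\qquad
(\W_2)_{iy}=\frac1{\sqrt{\gamma N}}\sum_t(\mb f_y(t))_o\,\zeta_j^{-t},\qquad
(\W_3)_{o'i}=\frac{\mb 1\{o'=o\}}{\sqrt{\gamma N}} .
\]
The remaining modes have gates equal to $r$ and zero input and output weights. This defines $\bth_{r,\psi}$. For an integer $x$, the average $N^{-1}\sum_j\zeta_j^x$ equals $e^{\mathrm il\psi}$ if $x=lN$ with $l\in\mathbb Z$, and it vanishes otherwise. The table of $\bth_{r,\psi}$ is therefore
\begin{equation}\label{eq:alias}
\mb F(y,\mb n)=r^{|\mb n|}\cos(l\psi)\,\mb f_y(t),\qquad\text{where }\mb g^\top\mb n=lN+t,\quad0\le t<N .
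\end{equation}
It agrees with $\mb F^*$ for $|\mb n|<T$. Since the logits of every parameter lie in $\mathcal V$, we get $\min\Loss=\Loss^*$. Uniqueness of $\mb z^*$ gives the claim about all global minima.

\emph{Sharpness.} Second derivatives of the logits with respect to the parameters lie in the linear space $\mathcal V$. At a global minimum, the differential of the loss vanishes on $\mathcal V$. The Hessian quadratic form is hence an average, over contexts $w$, of the variance of $\dot{\mb z}(w)$ under the predicted distribution. This variance is at most $\|\dot{\mb z}(w)\|^2$. Summing over the real parameters $\theta_p$, we obtain
\[
S(\bth_{r,\psi})\le\max_{|w|\le T}\sum_p\mb P_{pp}\|\partial_{\theta_p}\mb z(w)\|^2 .
\]
There are at most $CN$ parameters. All entries of $\W_2$ and $\W_3$ are bounded by $C/\sqrt{\gamma N}$, so a derivative with respect to one of them is at most $C\sqrt{\gamma/N}$. For the gates we have $|\partial_\nu a|\le1$, $|\partial_\varphi a|\le1$, and $|\partial_\nu\log\gamma|\le\kappa$. A derivative with respect to a gate parameter is thus at most $C/N$. This gives $S\le C(\eta\gamma+\eta_g/N)$, which is \eqref{eq:flat} because $N\ge d/(2m)$.

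\emph{Attraction.} Assume $S\le1$, and work in the coordinates $\mb P^{-1/2}\bth$, in which the step size is $1$. The construction realizes every element of $\mathcal V$ by changing $\W_2$ alone, and the logits are linear in $\W_2$. So the map from parameters to $\mathcal V_0$ has a surjective derivative near $\bth_{r,\psi}$. The loss on $\mathcal V_0$ has a positive definite Hessian. Hence there are $R>0$ and $\sigma\in(0,1)$ such that, within distance $R$ of $\bth_{r,\psi}$, the Hessian of $\Loss$ has norm at most $3/2$ and
\[
\|\nabla\Loss\|^2\ge\sigma(\Loss-\Loss^*).
\]
A step from a point within distance $R/3$ stays within distance $R$, and it lowers the loss by at least $\|\nabla\Loss\|^2/4$. It therefore multiplies $\Loss-\Loss^*$ by at most $1-\sigma/4$, and its length is at most $2(\Loss-\Loss^*)^{1/2}$. These lengths are dominated by a geometric series whose sum tends to zero as the initialization approaches $\bth_{r,\psi}$. By induction, an orbit that starts close enough stays in any prescribed neighborhood and converges linearly to a global minimum.
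\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $c_1:=\min\{2^{-\kappa},1/(2C_0)\}$ and choose $1-r^2=(c_1/\eta)^{1/\kappa}\le1/2$. The right-hand side of \eqref{eq:flat} is then at most $1$.

Fix $k\ge T$ and insert \eqref{eq:alias} into \eqref{eq:table}. The nonzero terms with $l=0$ come from the last $T$ tokens. Up to centering, we obtain
\[
\mb z_k=\mb z^*(Y_{k-T}\cdots Y_{k-1})+\sum_{l\ge1}\cos(l\psi)\,\mb x_{k,l},
\]
where $\mb x_{k,l}$ does not depend on $\psi$ and collects the terms with $lN\le\mb g^\top\mb n<lN+B$. Each additional token in a suffix raises $\mb g^\top\mb n$ by at least $B/T$, so there are at most $T$ such terms. Each has $|\mb n|\ge lN/B$. Consequently $\mb x_{k,l}=\mb0$ for $l>kB/N$, and
\[
\|\mb x_{k,l}\|\le Cr^{lN/B}\le Ce^{-lx},\qquad x:=\frac{(1-r^2)N}{2B}\ge\frac{cd}{\eta^{1/\kappa}} .
\]
Summing over $l$ and using \eqref{eq:lip} and stationarity proves (i).

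For (ii), draw $\psi$ uniformly from $[0,2\pi]$. The functions $\cos(l\psi)$ are orthogonal, so for every token sequence,
\[
\E_\psi\Big\|\sum_{l\ge1}\cos(l\psi)\mb x_{k,l}\Big\|^2=\frac12\sum_{l\ge1}\|\mb x_{k,l}\|^2\le\frac Cd\min\{\eta^{1/\kappa},k\}.
\]
By \eqref{eq:lip}, $\E_\psi\ell_k\le\ell^*+C(\min\{\eta^{1/\kappa},k\}/d)^{1/2}$. For $k<T$ we have $\ell_k\le T\Loss^*$. Average over $k\le L$, or apply Fatou's lemma if $L=\infty$, and choose a $\psi$ that is no worse than the mean.
\end{proof}

\section{Proof of Lemma~\ref{lem:echo}}\label{app:echo}

\begin{proof}
Let $E$ denote the claimed lower bound. For $j\in J$, the term $s=j$ gives $e_j\ge\mu^2$. So we may assume $E\ge\mu^2$.

\emph{Normalization.} Let $\omega:=\max_i|q_iv_i|$. Replace $\mb q$, $\mb v$, and $\mb D_j$ by $\frac12(\mb q,\bar{\mb q})$, $(\mb v,\bar{\mb v})$, and $\operatorname{diag}(\mb D_j,\bar{\mb D}_j)$. This removes the real parts from the definitions of $\mu$ and $e_j$. Call the copies of the coordinates in $I$ \emph{slow} and the others \emph{fast}. For the new vectors put $\rho_i:=|q_iv_i|\le\omega/2$, and delete the coordinates with $\rho_i=0$. There are at most $2d$ slow coordinates, and $\sum_{\text{fast}}\rho_i\le\mu/4$.

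Multiplying $q_i$ by a positive number and dividing $v_i$ by the same number changes neither $\mu$ nor $e_j$. We may thus arrange that $|q_i|^2=E/(4d)$ for slow $i$ and $|q_i|^2=2E\rho_i/\mu$ for fast $i$. Then
\begin{equation}\label{eq:scaled}
\|\mb q\|^2\le E,\qquad
|v_i|^2\le\frac{d\omega^2}{\mu^2}\ \text{ for slow }i,\qquad
\sum_{\text{fast}}|v_i|^2\le\frac{\mu^2}{8E}.
\end{equation}
Define $\mb V_0=\mb0$ and
\[
\mb V_j=\mb D_j\mb V_{j-1}\mb D_j^{\mathsf H}+\mb 1\{j\in J\}\,\mb v\mb v^{\mathsf H},
\]
so that $e_j=\mb q^\top\mb V_j\bar{\mb q}$. We follow the potential $\Psi(\mb V):=\log\det(\mb I+\mb V)$.

\emph{Gain from an input.} For $j\in J$, the matrix determinant lemma and the Cauchy--Schwarz inequality give
\begin{align*}
\Psi(\mb V_j)-\Psi(\mb V_j-\mb v\mb v^{\mathsf H})
&=-\log\big(1-\mb v^{\mathsf H}(\mb I+\mb V_j)^{-1}\mb v\big)
\ge\mb v^{\mathsf H}(\mb I+\mb V_j)^{-1}\mb v\\
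&\ge\frac{|\mb q^\top\mb v|^2}{\mb q^\top(\mb I+\mb V_j)\bar{\mb q}}\ge\frac{\mu^2}{E+e_j}.
\end{align*}

\emph{Loss from a contraction.} Let $\mb V\succeq0$. Multiply its $i$th row by $a$ and its $i$th column by $\bar a$, where $t:=|a|^2\le1$. By the Schur complement formula, the new value of $\det(\mb I+\mb V)$ is $(1+t\sigma)\det(\mb I+\mb V_{-i,-i})$, where
\[
\sigma:=V_{ii}-\mb V_{i,-i}(\mb I+\mb V_{-i,-i})^{-1}\mb V_{-i,i}\in[0,V_{ii}].
\]
Thus $\Psi$ decreases by
\[
\log\frac{1+\sigma}{1+t\sigma}\le\min\{\log(1/t),\ (1-t)V_{ii}\}.
\]
Apply $\mb D_j$ one coordinate at a time. Each such operation leaves the other diagonal entries unchanged. With $t_{ji}:=|(\mb D_j)_{ii}|^2$, a slow coordinate costs at most $\alpha$, and a fast coordinate costs at most $(1-t_{ji})(\mb V_{j-1})_{ii}$.

\emph{Balance.} The total gain equals the total loss plus $\Psi(\mb V_n)$. By Hadamard's inequality, $\Psi(\mb V_n)\le\sum_i\log(1+(\mb V_n)_{ii})$. The recursion for the diagonal entries telescopes to
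\[
(\mb V_n)_{ii}+\sum_{j=1}^n(1-t_{ji})(\mb V_{j-1})_{ii}=|J|\,|v_i|^2 .
\]
Counting both its losses and its share of $\Psi(\mb V_n)$, a fast coordinate contributes at most $|J||v_i|^2$. A slow coordinate contributes at most $n\alpha+\log(1+n|v_i|^2)\le n\alpha+\Lambda$. By \eqref{eq:scaled} and the definition of $E$,
\[
\sum_{j\in J}\frac{\mu^2}{E+e_j}\le\frac{|J|\mu^2}{8E}+2d(n\alpha+\Lambda)=\frac{3|J|\mu^2}{16E}.
\]
If more than half of the $j\in J$ had $e_j<E$, the left-hand side would exceed $|J|\mu^2/(4E)$. This is a contradiction.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:radius}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a swap that matters.} Let $\mu$ be the largest change in a logit difference $z_o-z_{o'}$ caused by swapping two adjacent tokens in a word of length at most $T$. Such a word can be sorted with at most $T^2/2$ adjacent swaps. Applying the layer to the sorted context defines a bag-of-words predictor. By \eqref{eq:lip}, $\Lbow\le\Loss(\bth)+T^2\mu/2$. Hence $\mu\ge2\xi/T^2$.

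Suppose that the maximum is attained at the coordinates $o,o'$ by swapping $y\ne y'$ in front of a suffix $w$. Let $\W_1(w)$ be the product of the gate matrices along $w$. Because the gates commute, the swap changes the final state by
\[
\mb v:=\mb h(yy'w)-\mb h(y'yw)=\W_1(w)\big[(\W_1(y')-\mb I)\mb u(y)-(\W_1(y)-\mb I)\mb u(y')\big],
\]
whatever precedes the pair. Let $\mb q^\top$ be row $o$ minus row $o'$ of $\W_3$. Then $\mu=|\re\mb q^\top\mb v|$.

\emph{Step 2: slow modes carry the swap.} Lemma~\ref{lem:budget} gives $\|\mb v\|\le4\sqrt{K/\eta}$. By the same lemma and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\sum_i\delta_i^\kappa|q_iv_i|\le\frac{4\sqrt mK}\eta .
\end{equation}
Put
\[
\Delta:=\Big(\frac{16\sqrt mK}{\mu\eta}\Big)^{1/\kappa},\qquad I:=\{i:\delta_i\le\Delta\}.
\]
Then $\sum_{i\notin I}|q_iv_i|\le\mu/4$. Since $\mu\ge2\xi/T^2$, we can choose $\eta_0\ge1$ so that $\Delta\le1/2$ for $\eta\ge\eta_0$. For $i\in I$ and every token $x$, we then have $|a_i(x)|^2\ge1-\Delta\ge e^{-2\Delta}$.

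\emph{Step 3: conditioning makes the logits affine.} Let $\tau\le T$ be the length of $yy'w$, and let $n:=\lfloor L/\tau\rfloor\ge L/(2T)$. Cut the first $n\tau$ tokens into $n$ blocks of length $\tau$. Let $J$ be the set of blocks equal to $yy'w$ or $y'yw$. Then $\E|J|\ge\varepsilon^Tn$.

Let $\mathcal G$ be the $\sigma$-field generated by $X$, the set $J$, and the contents of the blocks outside $J$. For $s\in J$, let $\sigma_s=1$ if block $s$ is $yy'w$, and $\sigma_s=0$ otherwise. The blocks are independent given $X$, so the $\sigma_s$ are independent given $\mathcal G$. Each takes both values with conditional probability at least $\varepsilon^2$, because the probability of the common suffix $w$ cancels.

Let $\mb D_j$ be the product of the gate matrices in block $j$. It does not depend on $\sigma_j$, so it is $\mathcal G$-measurable. Block $j$ acts on the state by an affine map with linear part $\mb D_j$. For $j\in J$, its constant part is $\mb h(y'yw)+\sigma_j\mb v$. It follows that
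\[
z_{j\tau,o}-z_{j\tau,o'}=t_j+\sum_{s\in J,\ s\le j}\sigma_s\re\mb q^\top\mb D_j\cdots\mb D_{s+1}\mb v
\]
with a $\mathcal G$-measurable $t_j$. Let $e_j$ be as in Lemma~\ref{lem:echo}. Lemma~\ref{lem:anti}, applied conditionally on $\mathcal G$, and \eqref{eq:gap} yield
\[
\ell_{j\tau}\ge\frac{\varepsilon^3}2\,\E\sqrt{e_j}.
\]

\emph{Step 4: the echo.} For every outcome, Lemma~\ref{lem:echo} applies with $\alpha=2\tau\Delta$. Note that $n\alpha\le2L\Delta$ and that $\Lambda$ is deterministic. Since all losses are nonnegative,
\[
L\bar\ell_L\ge\frac{\varepsilon^3}2\,\E\sum_{j\in J}\sqrt{e_j}
\ge\frac{\varepsilon^3\mu}4\cdot\frac{\E|J|^{3/2}}{\sqrt{32d(2L\Delta+\Lambda)}} .
\]
Jensen's inequality gives $\E|J|^{3/2}\ge(\varepsilon^TL/(2T))^{3/2}$. Therefore
\[
\bar\ell_L\ge\frac c{\sqrt{d(\Delta+\Lambda/L)}} .
\]
Finally, $\Delta\le C\eta^{-1/\kappa}$. Also $|q_iv_i|\le\|\mb q\|\|\mb v\|\le8\sqrt K\|\W_3\|_F$, so $\Lambda\le C\log(2+dL\|\W_3\|_F^2)$. This proves \eqref{eq:main}. Letting $L\to\infty$ gives the bound on $\ell_\infty$.
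\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
The upper bound is \eqref{eq:flat} with $\eta=\eta_g=1$. For the lower bound, let $\bth\in\Omega$ have $\max_{i,y}|a_i(y)|=r$, and take any $\eta=\eta_g$ at which $\bth$ is stable. Step~1 and \eqref{eq:Q} did not use $\eta\ge\eta_0$, and they apply with $\xi=\Lbow-\Loss^*$. Every $\delta_i$ is at least $1-r^2$, so
\[
\frac{2\xi}{T^2}\le\mu\le\sum_i|q_iv_i|\le\frac{4\sqrt mK}{\eta(1-r^2)^\kappa}.
\]
Thus stability requires $\eta\le C(1-r^2)^{-\kappa}$, which means that $\lambda_{\max}(\nabla^2\Loss(\bth))\ge c(1-r^2)^\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

\begin{proof}
Fix $o\ne o'$, and let $\mb q$ be as in Lemma~\ref{lem:budget}. Put $\beta_i(y):=\re(q_iu_i(y))$, $\beta(y):=\sum_i\beta_i(y)$, and $b_i:=\max_y|\beta_i(y)|$. That lemma and the Cauchy--Schwarz inequality give
\[
\sum_i\delta_i^\kappa b_i\le Q:=mK/\eta .
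\]
Since the gates are real,
\[
z_{k,o}-z_{k,o'}=\sum_{s<k}\beta(Y_s)-Z_k,\qquad
Z_k:=\sum_{s<k}\sum_i\beta_i(Y_s)\Big(1-\prod_{s<t<k}a_i(Y_t)\Big).
\]
Each $a_i(y)$ lies in $[1-\delta_i,1]$. The last factor in $Z_k$ is therefore between $0$ and $\min\{1,k\delta_i\}\le(k\delta_i)^\kappa$. In particular, $|Z_k|\le T^2Q$ for $k\le T$.

\emph{Within the horizon.} The logits $\sum_{s<k}\mb z(Y_s)$ define a bag-of-words predictor. The bound on $Z_k$ holds for every pair $o,o'$, so \eqref{eq:lip} gives $\Lbow\le\Loss(\bth)+T^2Q$. This is the first claim.

Now choose $o,o'$ to maximize $\mu:=\max_y\beta(y)-\min_y\beta(y)$. Replacing each context by the word $1\cdots1$ of the same length gives a predictor that ignores the tokens. By \eqref{eq:lip},
\[
\Luni\le\Loss(\bth)+T\mu+2T^2Q .
\]
Hence $\mu\ge\xi/(2T)$ if $\eta_0$ is large enough.

\emph{Beyond the horizon.} Condition on $X$, so that the tokens are independent. Replace one token $Y_t$ by an independent copy. The terms of $Z_k$ with $s>t$ do not change. Those with $s=t$ change by at most $2k^\kappa Q$ in total. Those with $s<t$ change by at most
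\[
\sum_ib_i\delta_i\sum_{s<t}\ \prod_{s<t'<t}a_i(Y_{t'}).
\]
We have $\E[a_i(Y_{t'})^2\mid X]\le1-\varepsilon\delta_i$. By Minkowski's inequality, the conditional $L^2$ norm of the last display is at most
\[
\sum_ib_i\delta_i\min\Big\{k,\frac2{\varepsilon\delta_i}\Big\}\le\frac2\varepsilon k^\kappa Q .
\]
The whole change thus has conditional $L^2$ norm at most $4k^\kappa Q/\varepsilon$. The Efron--Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes under such replacements \citep[Theorem~3.1]{blm2013}. So the conditional standard deviation of $Z_k$ is at most $3k^{\kappa+1/2}Q/\varepsilon$.

Apply Lemma~\ref{lem:anti} to the variables $\beta(Y_s)$, with $p=\varepsilon$, $R_s=\mu$, and shift $-\E[Z_k\mid X]$. Together with \eqref{eq:gap}, this gives
\[
\ell_k\ge\varepsilon\sqrt k\Big(\frac{\varepsilon\mu}2-\frac{3k^\kappa Q}\varepsilon\Big).
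\]
The right-hand side is at least $\varepsilon^2\mu\sqrt k/4$ when $k^\kappa\le\varepsilon^2\mu\eta/(12mK)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lds}}\label{app:lds}

\begin{proof}
\emph{Upper bound.} Use the construction of Appendix~\ref{app:minima} with $N=\lfloor d/m\rfloor\ge T$ and gates $r\zeta_j$. For $t<T$, let $\mb f_y(t)$ be column $y$ of $r^{-t}\mb M_t^*$, and let it be zero otherwise. The computation leading to \eqref{eq:alias} gives
\[
\mb M_{lN+t}=r^{lN}\cos(l\psi)\,\mb M_t^*\qquad(l\ge0,\ 0\le t<T),
\]
and all other Markov parameters vanish. So this parameter is a global minimum, and every global minimum has $\boldsymbol\Phi=\boldsymbol\Phi^*$.

The loss is a strongly convex quadratic in $\boldsymbol\Phi$, and $\W_2\mapsto\boldsymbol\Phi$ is linear and surjective. The derivatives of $\boldsymbol\Phi$ obey the same bounds $C\sqrt{\gamma/N}$ and $C/N$ as before. The sharpness and attraction arguments of Appendix~\ref{app:minima} therefore apply, with $1-r^2=(c/\eta)^{1/\kappa}$ and $\eta_g\le cd$.

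Draw $\psi$ uniformly. The cross terms between different values of $l$ average to zero, and the observations have uniformly bounded second moments. At every position, the averaged error thus exceeds that of the finite filter $\boldsymbol\Phi^*$ by at most
\[
C\sum_{l\ge1}r^{2lN}\le\frac C{\exp((1-r^2)N)-1}.
\]
Fatou's lemma yields a suitable $\psi$.

\emph{Lower bound.} Let $\bth$ be a stable global minimum, and let $|(\mb M_k^*)_{oy}|=\mu$. Put $q_i:=(\W_3)_{oi}$, $u_i:=\gamma_i(\W_2)_{iy}$, $v_i:=a_i^ku_i$, and $\delta_i:=1-|a_i|^2$. Then $|\re\mb q^\top\mb v|=\mu$. Along a unit perturbation of $\W_2$ alone or of $\W_3$ alone, the second derivative of the loss is at least $2\lambda(\dot{\mb M}_0)_{oy}^2$. As in Lemma~\ref{lem:budget}, both $\sum_i\gamma_i^2|q_i|^2$ and $\sum_i|u_i|^2$ are at most $1/(\lambda\eta)$. Hence
\[
\sum_i\delta_i^\kappa|q_iv_i|\le\frac1{\lambda\eta}.
\]
Let $\Delta:=(4/(\mu\lambda\eta))^{1/\kappa}\le1/2$. Apply Lemma~\ref{lem:echo} with $I=\{i:\delta_i\le\Delta\}$, $\mb D_j=\W_1$, $\alpha=2\Delta$, and $J=[n]$. Each $e_j$ is at most $\sum_t\|\mb M_t\|_F^2$, and $\Lambda/n\to0$ as $n\to\infty$. Therefore
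\[
\sum_{t\ge0}\|\mb M_t\|_F^2\ge\frac{\mu^2}{64\,d\Delta}.
\]
Conditionally on the states of the system, the prediction error is a constant plus a linear function of the independent measurement noises. Its conditional variance gives $\mathcal E(\bth)\ge\sum_t\operatorname{tr}(\mb M_t\mb R\mb M_t^\top)\ge\lambda_{\min}(\mb R)\sum_t\|\mb M_t\|_F^2$, and the claim follows.
\end{proof}

\end{document}
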